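# A short proof of Birgé's model selection theorem for Gaussian regression with random design

Claude

*Autonomous unpublished manuscript*

This paper deals with model selection for Gaussian regression with random design when no bound on the regression function is available. Birgé (2004) obtained an oracle inequality for the squared Hellinger risk that holds for any countable family of models of finite $\mathbb L_2$-metric dimension and involves the $\mathbb L_\infty$-norm of the regression function only through its logarithm. His proof combines the theory of estimators based on robust tests with a stratification and truncation of the models. We give a short, self-contained proof that uses none of these tools. The estimator is a penalized least squares estimator with one net per model, and its analysis consists of a pointwise inequality, a bound on a diameter and Jensen's inequality. The resulting bound has explicit constants and also covers unbounded regression functions. The companion theorem for the $\mathbb L_2$-risk follows as a corollary.

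*Keywords:* Hellinger distance; metric dimension; model selection; penalized least squares; random design regression

## 1. Introduction

Given a family of models $\{S_m,\ m\in\mathcal M\}$ for an unknown function $s$, one would like a single estimator to behave almost as well as if the best model had been indicated in advance. We consider this problem when the data are $n$ independent pairs $(X_i,Y_i)$ with

$$Y_i=s(X_i)+\varepsilon_i,\qquad 1\le i\le n. \tag{1.1}$$

Here $X_i$ has distribution $\mu$ on a measurable space $\mathcal X$, the error $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of $X_i$, and $s\in\mathbb L_2(\mu)$. As in Birgé (2004), the estimator may depend on $\sigma$ and $\mu$. We write $\|\cdot\|$ and $d$ for the norm and distance of $\mathbb L_2(\mu)$, $\mathcal B_d(t,r)$ for its open balls and $\|\cdot\|_\infty$ for the norm of $\mathbb L_\infty(\mu)$. If $P_t$ is the distribution of $(X_1,Y_1)$ when $s=t$, the Hellinger distance $h(t,u)$ between $P_t$ and $P_u$ satisfies

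$$h^2(t,u)=\frac12\int\left(\sqrt{\mathrm dP_t}-\sqrt{\mathrm dP_u}\right)^2=\int\left[1-\exp\left(-\frac{(t-u)^2}{8\sigma^2}\right)\right]\mathrm d\mu. \tag{1.2}$$

The main result of Birgé (2004), his Theorem 2, is inequality (3.5) below with an unspecified universal constant. Its difficulty is that the dimension of the models is measured with $d$, the loss is measured with $h$, and the ratio $d/h$ is unbounded. The original proof has two stages. First, following the stratification method of Yang and Barron (1998), each model is replaced by an infinite sequence of nets, which are pruned and truncated at increasing levels so that $d$ and $h$ are comparable on each of them. Then the general selection theorem of Birgé (2006) is applied to this new family. That theorem, which descends from Le Cam (1973), rests on robust tests between Hellinger balls and a procedure for combining them.

Later general methods include those of Baraud (2011), Baraud *et al.* (2017) and Baraud and Birgé (2018); see Chen (2022) for selection among VC-subgraph regression models. They have robustness properties that we do not seek here, and they also require a substantial theory of tests or of empirical processes. For bounded and well-specified regression, least squares on a net is analysed through local entropy by Zhivotovskiy (2017).

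A more elementary route to Hellinger risk bounds is the argument for penalized likelihood on a countable set due to Barron and Cover (1991) and Li (1999). We shall use its localized form, due to Zhang (2006, Theorem 4.2); see also Brinda and Klusowski (2018, Corollary II.5). It takes a few lines, which we reproduce. It reduces the problem to finding a penalty which is small near $s$ and for which

$$\sum_t\exp\left[-\operatorname{pen}(t)-cnh^2(s,t)\right] \tag{1.3}$$

is bounded, where $0<c<1$ and $t$ runs over the candidates. This reduction does not remove the difficulty. Since $h\le1$, a penalty that is constant on an infinite net makes (1.3) diverge. On the other hand, requiring $\sum_t e^{-\operatorname{pen}(t)}\le1$ costs a factor $\log n$ in general. Brinda and Klusowski bound such sums over grids in $\mathbb R^k$ under decay conditions on the Hellinger affinity, which are not available here.

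We shall show that it is enough to take as penalty the weight of the model plus a multiple of its dimension times the logarithm of a suitable norm of $t$. Charging a logarithmic price for the size of a function is an idea already present in the stratification method, and the norm is a classical one. What appears to be new is their combination, together with Proposition 2, which bounds (1.3) over a whole net at once, uniformly in $s$. Section 2 contains this deterministic step and Section 3 the risk bounds. None of the results cited above is used without proof.

Dividing the $Y_i$ and all functions by $\sigma$ changes neither Hellinger distances nor metric dimensions. We therefore take $\sigma=1$ in Section 2 and in all proofs.

## 2. Doing without boundedness

### 2.1. An inequality between the $\mathbb L_2$ and Hellinger distances

For $\eta>0$ and $t\in\mathbb L_2(\mu)$, let

$$N_\eta(t)=\inf_{g\in\mathbb L_\infty(\mu)}\left\{\|g\|_\infty+\eta^{-1}\|t-g\|\right\}. \tag{2.1}$$

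Up to the factor $\eta^{-1}$, this is Peetre's $K$-functional for the pair $(\mathbb L_2,\mathbb L_\infty)$; see Bergh and Löfström (1976). It can be viewed as the $\mathbb L_\infty$-norm of $t$ at resolution $\eta$. Directly from the definition,

$$N_\eta(t\pm u)\le N_\eta(t)+N_\eta(u)\qquad\text{and}\qquad N_\eta(t)\le\|t\|_\infty\wedge\left(\eta^{-1}\|t\|\right). \tag{2.2}$$

**Proposition 1.** *For all $t,u\in\mathbb L_2(\mu)$ and $\eta>0$,*

$$\|t-u\|\le\left[3+N_\eta(t-u)\right]\left[\eta+h(t,u)\right].$$

***Proof.*** Set $f=t-u$ and $\varphi=(1-e^{-f^2/8})^{1/2}$, so that $0\le\varphi\le1$ and $\|\varphi\|=h(t,u)$. Since $1-e^{-y}\ge y/(1+y)$ for $y\ge0$, we have $\varphi^2\ge f^2/(8+f^2)$. Hence, for any $g\in\mathbb L_\infty(\mu)$,

$$|f|\le(3+|f|)\varphi\le(3+\|g\|_\infty)\varphi+|f-g|\qquad\mu\text{-a.e.}$$

Taking $\mathbb L_2$-norms gives

$$\|f\|\le(3+\|g\|_\infty)\,h(t,u)+\|f-g\|. \tag{2.3}$$

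The right-hand side is at most $[3+\|g\|_\infty+\eta^{-1}\|f-g\|][\eta+h(t,u)]$, and we take the infimum over $g$. □

### 2.2. Summing over a net

We shall use the elementary inequality

$$a+z\le(a+1)\exp(z^2/12)\qquad\text{for }a\ge2,\ z\ge0, \tag{2.4}$$

which holds because $a+z\le a+1+z^2/4\le(a+1)(1+z^2/12)$.

**Proposition 2.** *Let $D\ge3/2$ and $\eta=\sqrt{D/n}$, and let $T\subset\mathbb L_2(\mu)$ satisfy*

$$|T\cap\mathcal B_d(t,x\eta)|\le x^D\qquad\text{for all }t\in\mathbb L_2(\mu)\text{ and }x\ge2. \tag{2.5}$$

*Then, for every $s\in\mathbb L_2(\mu)$,*

$$\sum_{t\in T}\left[3+N_\eta(t)\right]^{-4D}\exp\left[-\frac n3h^2(s,t)\right]\le\frac14.$$

***Proof.*** Set $R(t)=2+N_\eta(t)+h(s,t)/\eta$. By Proposition 1, the triangle inequalities for $N_\eta$ and $h$, and $ab\le[(a+b)/2]^2$,

$$\frac{\|t-u\|}{\eta}\le\left[3+N_\eta(t)+N_\eta(u)\right]\left[1+\frac{h(s,t)+h(s,u)}{\eta}\right]\le\left[\frac{R(t)+R(u)}2\right]^2.$$

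For $r\ge2$, the set $\{t\in T\mid R(t)<r\}$ therefore lies in the open ball of radius $r^2\eta$ centred at any one of its points. By (2.5), it has at most $r^{2D}$ elements. Since $R\ge2$,

$$\sum_{t\in T}R(t)^{-4D}=\int_2^\infty\left|\{t\in T\mid R(t)<r\}\right|\,\frac{4D\,\mathrm dr}{r^{4D+1}}\le\int_2^\infty\frac{4D\,\mathrm dr}{r^{2D+1}}=2^{1-2D}\le\frac14.$$

Finally, (2.4) and $D/\eta^2=n$ give $R(t)^{4D}\le[3+N_\eta(t)]^{4D}\exp[nh^2(s,t)/3]$. □

Proposition 1 was applied to two points of the net, never to $s$. This is why the bound does not involve the size of $s$, and why it can be summed over models of arbitrarily large dimension.

## 3. Risk bounds

### 3.1. Hellinger risk

The following notion of dimension is that of Birgé (2004, Definition 1).

***Definition 1.*** *A set $S\subset\mathbb L_2(\mu)$ has Euclidean metric dimension bounded by $D$ if, for each $\eta>0$, there is a set $T\subset\mathbb L_2(\mu)$ which satisfies (2.5) and is an $\eta$-net for $S$, that is, $d(t,T)\le\eta$ for all $t\in S$.*

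Let $\{S_m,\ m\in\mathcal M\}$ be a finite or countable family of non-empty subsets of $\mathbb L_2(\mu)$ with Euclidean metric dimensions bounded by $D_m\ge3/2$, and let the weights $\Delta_m\ge0$ satisfy

$$\sum_{m\in\mathcal M}\exp(-\Delta_m)=\Sigma<+\infty. \tag{3.1}$$

Set $\eta_m=\sqrt{D_m/n}$ and $N_m=N_{\eta_m}$, and let $T_m$ be a $\sigma\eta_m$-net for $S_m$ as provided by Definition 1. It is countable, and we fix a real-valued measurable version of each of its elements. Define

$$\gamma(t)=\frac1{4\sigma^2}\sum_{i=1}^n\left[Y_i-t(X_i)\right]^2,\qquad\operatorname{pen}(m,t)=\Delta_m+4D_m\log\left(3+\frac{N_m(t)}\sigma\right). \tag{3.2}$$

Enumerate the pairs $(m,t)$ with $m\in\mathcal M$ and $t\in T_m$, and let $(\hat m,\hat s)$ be the first one for which

$$\gamma(\hat s)+\operatorname{pen}(\hat m,\hat s)\le1+\inf_{m\in\mathcal M,\ t\in T_m}\left\{\gamma(t)+\operatorname{pen}(m,t)\right\}. \tag{3.3}$$

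Such a pair exists because the criterion is non-negative and finite, and this choice is measurable.

**Theorem 1.** *For every $s\in\mathbb L_2(\mu)$, the estimator $\hat s$ satisfies*

$$\mathbb E_s\left[h^2(s,\hat s)\right]\le2\inf_{m\in\mathcal M}\left\{\frac{d^2(s,S_m)}{\sigma^2}+\frac{4D_m}n\log\left(4+\frac{N_m(s)}\sigma\right)+\frac{\Delta_m+\log\Sigma}n\right\}. \tag{3.4}$$

*In particular, for every $s\in\mathbb L_\infty(\mu)$,*

$$\mathbb E_s\left[h^2(s,\hat s)\right]\le41\left[1+10^{-7}\Sigma\right]\inf_{m\in\mathcal M}\left\{\frac{d^2(s,S_m)}{\sigma^2}+\frac{D_m\vee\Delta_m}n\left[\log\left(\frac{\|s\|_\infty}\sigma\right)\vee1\right]\right\}. \tag{3.5}$$

***Proof.*** For $u\in\mathbb L_2(\mu)$,

$$\gamma(s)-\gamma(u)=\sum_{i=1}^n\left[\tfrac12\varepsilon_i(u-s)(X_i)-\tfrac14(u-s)^2(X_i)\right].$$

Integrating first with respect to the $\varepsilon_i$ and using (1.2), we get

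$$\mathbb E_s[\gamma(u)-\gamma(s)]=\frac n4\|s-u\|^2,\qquad\mathbb E_s\left[e^{\gamma(s)-\gamma(u)}\right]=\left[1-h^2(s,u)\right]^n\le e^{-nh^2(s,u)}. \tag{3.6}$$

Fix $m\in\mathcal M$ and $t\in T_m$, and consider the integrable random variable

$$W=\frac{2n}3h^2(s,\hat s)+\gamma(s)-\gamma(t)-\operatorname{pen}(m,t).$$

By (3.3), replacing $(m,t)$ with $(\hat m,\hat s)$ decreases $W$ by at most one. Bounding the term indexed by $(\hat m,\hat s)$ by the sum of all terms, we obtain

$$e^{W-1}\le\sum_{k\in\mathcal M}\sum_{u\in T_k}\exp\left[\frac{2n}3h^2(s,u)+\gamma(s)-\gamma(u)-\operatorname{pen}(k,u)\right].$$

Therefore, by (3.6) and Proposition 2,

$$\mathbb E_s\left[e^W\right]\le e\sum_{k\in\mathcal M}e^{-\Delta_k}\sum_{u\in T_k}[3+N_k(u)]^{-4D_k}e^{-nh^2(s,u)/3}\le\frac{e\Sigma}4\le\Sigma.$$

Jensen's inequality gives $\mathbb E_s[W]\le\log\Sigma$, which by (3.6) reads

$$\frac{2n}3\mathbb E_s\left[h^2(s,\hat s)\right]\le\frac n4\|s-t\|^2+\operatorname{pen}(m,t)+\log\Sigma. \tag{3.7}$$

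Now $N_m(t)\le N_m(s)+\|s-t\|/\eta_m$ by (2.2), so that (2.4) yields

$$\operatorname{pen}(m,t)\le\Delta_m+4D_m\log[4+N_m(s)]+\frac n3\|s-t\|^2.$$

We insert this in (3.7) and take the infimum over $t\in T_m$. Since $d^2(s,T_m)\le2d^2(s,S_m)+2D_m/n$, we find

$$\mathbb E_s\left[h^2(s,\hat s)\right]\le\frac74d^2(s,S_m)+\frac{D_m}n\left(\frac74+6\log[4+N_m(s)]\right)+\frac{3(\Delta_m+\log\Sigma)}{2n}.$$

This proves (3.4), because $7/4\le2\log4$ and $\Delta_m+\log\Sigma\ge0$.

For bounded $s$, let $L=(\log\|s\|_\infty)\vee1$. Then $4+N_m(s)\le4+e^L\le e^{2L}$. Moreover, since $D_m\ge3/2$,

$$2\log\Sigma\le2\log\left(10^7\right)+2\cdot10^{-7}\Sigma\le23D_m\left[1+10^{-7}\Sigma\right]. \tag{3.8}$$

Hence (3.4) implies (3.5), with $41=16+2+23$. □

Inequality (3.5) is Theorem 2 of Birgé (2004), under the same assumptions and with $C=41$. Its consequences, such as adaptation over Besov balls (his Proposition 3), follow unchanged.

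The bound (3.4) is stronger in three respects. The weight $\Delta_m$ is not multiplied by the logarithmic factor. The constant $\Sigma$ enters only through the additive term $n^{-1}\log\Sigma$. Finally, $s$ need not be bounded: since $N_m(s)\le\sqrt{n/D_m}\,\|s\|$, a fixed $s\in\mathbb L_2(\mu)$ costs at most a factor of order $\log n$ in the dimension term.

The original estimator takes its values in $\mathbb L_\infty(\mu)$. This is not part of the theorem, but it is easily arranged here. Associate with each point of the nets a bounded function within distance $\sigma/\sqrt n$, and report the one associated with $\hat s$. As (1.2) gives $h^2\le d^2/(8\sigma^2)$, the new risk is at most twice the former one plus $1/(4n)$.

### 3.2. $\mathbb L_2$-risk

No second construction is needed for the squared $\mathbb L_2$-loss: it suffices to truncate $\hat s$. For a positive integer $J$ and a function $t$, write $t_J=(t\wedge\sigma e^J)\vee(-\sigma e^J)$.

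**Theorem 2.** *There is a universal constant $C$ such that, for every positive integer $J$ and every $s\in\mathbb L_2(\mu)$,*

$$\mathbb E_s\left[\|s-\hat s_J\|^2\right]\le Ce^{2J}\left[1+10^{-7}\Sigma\right]\left[d^2(s,s_J)+\inf_{m\in\mathcal M}\left\{d^2(s_J,S_m)+\frac{J\sigma^2}n(D_m\vee\Delta_m)\right\}\right].$$

***Proof.*** Let $\delta=d(s,s_J)$. Since $|s_J-\hat s_J|\le|s-\hat s|$, formula (1.2) shows that $h(s_J,\hat s_J)\le h(s,\hat s)$. Applying (2.3) with $g=f=s_J-\hat s_J$, we get

$$\|s-\hat s_J\|\le\delta+\left(3+2e^J\right)h(s,\hat s). \tag{3.9}$$

By (2.2), $N_m(s)\le e^J+\delta/\eta_m$. Therefore (2.4) and $5+e^J\le e^{3J}$ give

$$\frac{4D_m}n\log[4+N_m(s)]\le\frac{12JD_m}n+\frac{\delta^2}3.$$

Together with $d^2(s,S_m)\le2\delta^2+2d^2(s_J,S_m)$ and (3.8), this turns (3.4) into

$$\mathbb E_s\left[h^2(s,\hat s)\right]\le5\delta^2+\inf_{m\in\mathcal M}\left\{4d^2(s_J,S_m)+49\left[1+10^{-7}\Sigma\right]\frac{J(D_m\vee\Delta_m)}n\right\}.$$

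It remains to square (3.9) and take expectations. □

This contains Theorem 3 of Birgé (2004), in which $s$ is bounded and the factor $e^{2J}$ is replaced by $[(\|s\|_\infty/\sigma)\vee e^J]^2$.

## References

Baraud, Y. (2011) Estimator selection with respect to Hellinger-type risks. *Probab. Theory Related Fields*, **151**, 353–401.

Baraud, Y. and Birgé, L. (2018) Rho-estimators revisited: general theory and applications. *Ann. Statist.*, **46**, 3767–3804.

Baraud, Y., Birgé, L. and Sart, M. (2017) A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.*, **207**, 425–517.

Barron, A.R. and Cover, T.M. (1991) Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, **37**, 1034–1054.

Bergh, J. and Löfström, J. (1976) *Interpolation Spaces: An Introduction.* Berlin: Springer-Verlag.

Birgé, L. (2004) Model selection for Gaussian regression with random design. *Bernoulli*, **10**, 1039–1051.

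Birgé, L. (2006) Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, **42**, 273–325.

Brinda, W.D. and Klusowski, J.M. (2018) Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties. *IEEE Trans. Inform. Theory*, **64**, 2727–2741.

Chen, J. (2022) Estimating a regression function in exponential families by model selection. arXiv:2203.06656.

Le Cam, L.M. (1973) Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, **1**, 38–53.

Li, J.Q. (1999) *Estimation of Mixture Models.* PhD thesis, Yale University.

Yang, Y. and Barron, A.R. (1998) An asymptotic property of model selection criteria. *IEEE Trans. Inform. Theory*, **44**, 95–116.

Zhang, T. (2006) From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, **34**, 2180–2210.

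Zhivotovskiy, N. (2017) Optimal learning via local entropies and sample compression. arXiv:1706.01124.
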